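# FedTag: Client-Level Watermark Attribution from Tags That Look Like Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A corpus owner may want to know which participants in federated learning trained on its watermarked documents. Existing protocols that work with secure aggregation (SA) answer this by exposing extra sums of client updates. We show that attribution is possible from a transcript that is statistically indistinguishable from random bits, and we determine when. In our protocol, **FedTag**, each client publishes one tag, computed without any watermark key. Suppose a watermarked update has cosine at least $\rho$ with the owner's detection vector, while an adversary can predict an update to cosine above $b$ with probability at most $e^{-k}$. If $\rho>b$, FedTag attributes correctly, and its tags are exponentially close to uniform jointly with everything the adversary knew. This holds for every such update distribution and against unbounded computation. If $\rho<b$, no scheme achieves this. In high dimension, the best significance level of a private scheme is

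$$\exp\Big(-\frac{(\rho^2-b^2)_+}{1-b^2}\,k+o(k)\Big).$$

FedTag attains this exponent, and we prove a matching strong converse. The audit takes polynomial time for any inverse-polynomial privacy error. The method also gives universal information-theoretic fuzzy extractors for cosine and Hamming distance.

## 1 Introduction

Radioactivity tests reveal whether a model was trained on watermarked data (Sablayrolles et al., 2020; Sander et al., 2024). In federated learning, a positive test implicates the federation as a whole, because SA conceals individual contributions (Bonawitz et al., 2017). Zhang, Guo and Huang (2026) posed the problem of naming the responsible clients. Their protocol, FedAttr, estimates each update from paired subset sums and passes the estimates to the corpus owner.

Two difficulties remain. First, the estimates reveal much besides the watermark. FedAttr bounds the leakage of one release by $O(d^*/N)$ nats, for effective dimension $d^*$ and subset size $N$. This bound grows with the model and does not protect any particular document. Second, the global model passes the watermark on to benign clients, so their updates depend on the key. FedAttr handles this by assuming that the resulting scores are separated. It is natural to suspect that the first difficulty is inherent: a record made without the key must serve every possible key, and so seems to describe the update in every direction.

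We show that such a record can nevertheless look completely random. FedTag has three steps. The client takes very noisy signs of random projections of its update. It publishes only hashes of blocks of these signs. The owner then searches for sign patterns that match the hashes and agree with its detection vector. The hash length is chosen so that a predictor of cosine $\rho$ can recognize a tag, while a predictor of cosine $b$ cannot tell it from noise.

Our contributions are the following.

**(1) Protocol.** FedTag needs no additional SA queries, and its tag length does not depend on the model dimension. Its error bounds hold for each fixed update and key, so they survive arbitrary dependence between the two (Theorem 1).

**(2) Privacy.** A single scheme is private for every distribution and every form of side information that leave the update unpredictable (Theorem 2). The guarantee extends to all tags jointly and to individual training documents (Corollary 3).

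**(3) Optimality.** We determine the threshold and the exact exponent of private attribution over all key-oblivious schemes (Theorem 4, Corollary 5).

**(4) Applications.** In a federated model that adds client-specific drifts to FedAttr's noise model, the privacy error tends to zero as the effective dimension grows, even if the server and owner collude (Theorem 6). We also obtain universal fuzzy extractors (Theorem 7).

## 2 Related Work

**Attribution under secure aggregation.** FedAttr and FedGT (Xhemrishi et al., 2023) identify clients from overlapping subset sums, and both trade privacy for identification. FedAttr's leakage analysis builds on Elkordy et al. (2023). Interactive cryptographic detection, as in Luan et al. (2026), needs the data holder to take part in the audit. We keep FedAttr's setting, in which the owner is absent during training and audits a stored record afterwards.

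**Entropic security.** Our privacy notion is a form of entropic security. The closest earlier result is due to Dodis and Smith (2005), who support Hamming proximity tests while hiding every fixed function of a high-entropy input. At a constant error rate, their entropy requirement is linear in the input length. Ours is independent of the dimension and has a matching converse.

**Fuzzy extractors.** Dodis et al. (2008) introduced key derivation from noisy secrets. Fuller, Reyzin and Smith (2020) introduced fuzzy min-entropy, which is our measure of unpredictability. They showed that it does not suffice for a universal extractor in Hamming space, and Fuller and Peng (2019) gave Euclidean impossibility results. We avoid these by allowing a small correctness error and measuring entropy at a larger radius than the one corrected. On the sphere, any fixed gap suffices. Canetti et al. (2021) use subsampling to obtain computational security for sublinear error rates.

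**Information-theoretic tools.** Signs of random projections are used for similarity search by Charikar (2002). Hashing between two observers' information rates goes back to key agreement (Ahlswede and Csiszár, 1993), and making the transcript resemble noise is stealth (Hou and Kramer, 2014). The ratio $(\rho^2-b^2)/(1-b^2)$ appears as a data-processing constant for a known Gaussian source in Liu, Cuff and Verdú (2016). Here it governs an arbitrary unknown source. Sahasranand and Tyagi (2020) study correlation testing from short messages, without privacy.

## 3 Problem Setup

### 3.1 Problem Formulation

**Federated system.** There are $K\ge2$ clients and $T$ rounds. Client $i$ computes $\Delta_i^t\in\mathbb R^d$, and the model moves by the average update, $w^t=w^{t-1}+\bar\Delta^t$. Put $D=dT$, and let $\mathbb S$ be the unit sphere of $\mathbb R^D$. The *signature* $X_i\in\mathbb S$ is the normalization of $(\Delta_i^t-\bar\Delta^t)_{t\le T}$. Client $i$ can compute it locally. Only Theorem 6 uses this particular choice of signature.

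**Attribution schemes.** A scheme consists of a randomized map $Z=\mathrm{Tag}(x)$ and a decision $\mathrm{Audit}(Z,v)\in\{0,1\}$, for $x,v\in\mathbb S$. All public randomness, including any coins of the auditor, counts as part of $Z$. Logarithms are natural.

### 3.2 Watermark Families

We consider detectors that test the cosine $\langle x,v\rangle$ with a vector $v$ derived from the owner's key. The white-box test of Sablayrolles et al. (2020) is a cosine test. For a differentiable watermark score, the natural $v$ is the normalized concatenation of its gradients at $w^0,\dots,w^{T-1}$. The inner product with this vector is a first-order counterpart of FedAttr's summed differential scores.

### 3.3 Threat Model

Clients follow the protocol. The adversary has unbounded computation, knows all distributions, and holds side information $E$. This may include all global models, the watermark key and partial knowledge of the data. The randomness of $\mathrm{Tag}$ is independent of $(X,E)$.

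**Definition 1.** A pair $(X,E)$ with $X\in\mathbb S$ is a *$(b,k)$-source* if $\Pr(\langle g(E),X\rangle>b)\le e^{-k}$ for every measurable $g$ with values in $\mathbb S$.

For a law $\pi$ on $\mathbb S$, write $\mathrm{cap}(\pi)=\sup_{v\in\mathbb S}\pi\{x:\langle v,x\rangle>b\}$. The supremum can be restricted to a countable dense set. Hence Definition 1 is equivalent to $\mathbb E\,\mathrm{cap}(P_{X|E})\le e^{-k}$.

**Definition 2.** Fix $\rho,b\in(0,1)$ and $k>0$. A scheme has

- *miss probability* $\delta$ if it accepts with probability at least $1-\delta$ whenever $\langle x,v\rangle\ge\rho$;
- *level* $\alpha$ if, for every $x$, it accepts an independent uniform $v\in\mathbb S$ with probability at most $\alpha$;
- *privacy error* $\varepsilon$ if, for every $(b,k)$-source, some law $Q$ satisfies $\mathrm{TV}(P_{E,Z},P_E\otimes Q)\le\varepsilon$.

FedAttr's estimates are not private in this sense. For i.i.d. Gaussian updates, each coordinate of its estimate has correlation at least $\sqrt{(1-1/K)/(1+2N)}$ with the same coordinate of $\Delta_i^t-\bar\Delta^t$. The sign of that coordinate is a single bit, independent of the aggregate. The estimate predicts it with constant advantage in every dimension.

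## 4 FedTag Protocol

Fix $0<b<\rho<1$ and $\eta\in(0,1)$. Set

$$\Gamma=\rho^2-b^2,\qquad \kappa=\frac{\Gamma}{1-b^2},\qquad \tau=\frac{\eta\Gamma}{11},\qquad \theta=\frac{\tau}{40}.$$

For large $k$, choose an integer block length $m$, and define $\omega$ and $n$, by

$$\frac{4}{\theta^3\tau^2}\le m\le\frac{\theta\tau k}{3},\qquad \omega=\frac{m\theta^2}{2},\qquad n=\Big\lfloor\frac{(1-2\tau)k}{(1-b^2)\omega}\Big\rfloor .\tag{1}$$

A tag consists of $n$ blocks, generated independently given $x$. In Theorems 1 and 2, the positive constants $c,C$ depend only on $b,\rho,\eta$.

### 4.1 Noisy Sign Sketch

Let $f_x(r)$ be $\theta\langle r,x\rangle$ clipped to $[-\frac12,\frac12]$. For one block, draw public vectors $r_1,\dots,r_m$ independently from $\mathcal N(0,I_D)$. The client privately draws independent signs with

$$\Pr(U_j=u\mid r_j)=\tfrac12\big(1+uf_x(r_j)\big),\qquad u=\pm1.$$

Informally, a block carries $\omega$ nats about $x$. The owner can predict $\rho^2\omega$ of them, and the adversary at most $b^2\omega$.

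### 4.2 Hashing

Choose an integer $\ell$ such that $\beta=(m-\ell)\log2$ satisfies

$$(b^2+3\tau)\omega\le\beta\le(b^2+4\tau)\omega .\tag{2}$$

This is possible, with $0<\ell<m$, because $\tau\omega\ge2$. Identify signs with bits and draw a public uniformly random linear map $h:\mathbb F_2^m\to\mathbb F_2^\ell$. The client publishes $S=h(U)$.

The block is $(r_1,\dots,r_m,h,S)$. Let $Q_0$ be its law when $S$ is replaced by independent uniform bits.

### 4.3 Cross-block Audit

Given $v$, the owner defines

$$\Lambda^v(u)=\prod_{j=1}^m\big(1+\rho u_jf_v(r_j)\big),\qquad B=(\rho^2-2\tau)\omega .$$

A block *passes* if some $u$ satisfies $h(u)=S$ and $\Lambda^v(u)\ge e^B$. The audit accepts, and the client is flagged, if at least $(1-\tau)n$ blocks pass.

**Theorem 1 (Attribution errors).** *For every $D$ and all $x,v\in\mathbb S$:*

1. *if $\langle x,v\rangle\ge\rho$, the audit accepts with probability at least $1-e^{-ck}$;*
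2. *if $\langle x,v\rangle\le b$, it accepts with probability at most $e^{-ck}$;*
3. *if $\langle x,v\rangle\le b^2/2$, it accepts with probability at most $e^{-(1-\eta)\kappa k}$.*

*In particular, the level is at most $e^{-(1-\eta)\kappa k}+e^{-b^4D/8}$. The client publishes at most $Ck$ bits. Tagging takes $O(k(D+m))$ arithmetic and sampling operations, and auditing takes $O(k(D+m2^m))$.*

The proof is in Appendix A. Part 2 deals with contamination. Suppose a benign signature is a $(b,k)$-source given the key and the global models. Then the client is falsely accused with probability at most $e^{-k}+e^{-ck}$, however $v$ is computed from that information.

## 5 Privacy Analysis

**Theorem 2 (Tags look uniform).** *For every $D$ and every $(b,k)$-source,*

$$\mathrm{TV}\big(P_{E,Z},\,P_E\otimes Q_0^{\otimes n}\big)\le\varepsilon:=Cke^{-cm}.$$

Taking $m$ proportional to $k$ makes all errors exponentially small. Taking $m$ proportional to $\log(k/\varepsilon)$ makes the running time polynomial in $D$, $k$ and $1/\varepsilon$. The bounds of Theorem 1 are the same in both cases.

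**Corollary 3 (Documents and joint release).** *Consider at most $K$ clients, with arbitrarily dependent signatures and independent tagging randomness. Let $A$ take at most $e^a$ values, and let the tagging randomness be independent of the signatures, $E$ and $A$ jointly. Suppose each $(X_i,E)$ is a $(b,k_0)$-source with $k_0\ge k+a+Kn\ell\log2$. Then, jointly with $(E,A)$, their tags are within $K\varepsilon$ of independent samples from $Q_0^{\otimes n}$.*

For example, $A$ may be a training document or a list of membership bits. The tags then improve the probability of guessing $A$ by at most $K\varepsilon$.

The next theorem shows that neither the condition $\rho>b$ nor the exponent can be improved. We extend the definition of $\kappa$ by $\kappa=0$ for $\rho\le b$.

**Theorem 4 (Converse).** *Fix $\rho,b\in(0,1)$. Consider any scheme with miss probability $\delta$, level $\alpha$ and privacy error $\varepsilon$.*

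1. *If $\rho<b$ and $D\ge1+2k/(b-\rho)^2$, then $\alpha+\delta+2\varepsilon\ge1$.*
2. *If $\delta+\varepsilon<1$, there is $C=C(b,\rho,\delta,\varepsilon)$ such that, for $k\ge C$ and $D\ge Ck^2$,*
$$\log(1/\alpha)\le\kappa k+C\sqrt k .$$

Letting $\eta\to0$ in Theorems 1 and 2 gives the exact tradeoff.

**Corollary 5 (Exponent of private attribution).** *Fix $\delta,\varepsilon>0$ with $\delta+\varepsilon<1$, and let $\alpha^*$ be the infimum of the attainable levels. As $k\to\infty$ with $D/k^2\to\infty$,*

$$\frac1k\log\frac1{\alpha^*}\longrightarrow\frac{(\rho^2-b^2)_+}{1-b^2}.$$

Appendix B proves Theorem 2 and Corollary 3. Appendix C proves Theorem 4.

## 6 Applications

### 6.1 Federated Fine-tuning

We now derive unpredictability from the independence-under-whitening model of Elkordy et al. and FedAttr. Let $\mathcal W$ be the set of watermarked clients. Let $\mathcal H_t$ consist of the key, $\mathcal W$ and $w^0,\dots,w^{t-1}$.

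**Assumption 1.** The updates are $\Delta_j^t=\mu_j^t+(\Sigma^t)^{1/2}\zeta_j^t$, where:

- Given everything before round $t$, the coordinates $\zeta^t_{j,l}$ are independent and centered, with variance $1$ and fourth moment at most $M_4$. Their laws do not depend on $j$.
- These laws, the drifts $\mu_j^t$, the matrix $\Sigma^t$ and the round-$t$ block of $v$ are functions of $\mathcal H_t$. Also $\operatorname{tr}\Sigma^t=1$ and $\|\Sigma^t\|_{\rm op}\le1/d_*$.
- Put $a_j=T^{-1/2}(\mu_j^t-\bar\mu^t)_{t\le T}$ and $R_j=(|a_j|^2+1-1/K)^{1/2}$. There are constants $s$ and $0\le b_0<\rho_0<1$ such that $|a_j|\le s$ for all $j$, $|a_j|\le b_0R_j$ for $j\notin\mathcal W$, and $\langle a_j,v\rangle\ge\rho_0R_j$ for $j\in\mathcal W$.

For example, let $\mu_j^t=\mu^t+\mathbf 1\{j\in\mathcal W\}u^t$, with $|u^t|=s>0$ and $v\propto(u^t)_t$. The last condition then holds whenever the watermarked clients are a strict minority. The common drift $\mu^t$ may depend on the key in any way.

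**Theorem 6 (End-to-end guarantee).** *Under Assumption 1, fix $b_0<b<\rho<\rho_0$ and put $D_*=Td_*$. For suitable $k=\Theta(\sqrt{D_*})$ and $m=\Theta(\log k)$, FedTag runs in polynomial time and has these properties:*

1. *it flags exactly $\mathcal W$ with probability $1-O(D_*^{-1/2})$;*
2. *the benign clients' tags are within $O(D_*^{-1/2})$ of independent uniform tags, jointly with the key, $\mathcal W$, all global models, and any $A$ as in Corollary 3 with $a\le k$.*

*For Gaussian $\zeta$, suitable $k,m=\Theta(D_*)$ make both errors $e^{-\Omega(D_*)}$. The constants depend only on $K,M_4,s,b_0,b,\rho,\rho_0$.*

Watermarked clients are protected by Theorem 2 against any party that cannot predict their signatures.

### 6.2 Universal Fuzzy Extractors

A fuzzy extractor maps $x$ to a public helper string and a key. The key must be recoverable from the helper and any fixed nearby point. It must also be close to uniform given the helper and $E$.

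**Theorem 7.** *For large $k$ and every $D$, there are polynomial-time fuzzy extractors with recovery and secrecy errors $e^{-\Omega(k)}$ in the following settings.*

1. *Fix $0<b<\rho<1$ and $\eta\in(0,1)$. One extractor tolerates cosine $\rho$ and yields $\lfloor(1-\eta)\kappa k/\log 2\rfloor$ bits from every $(b,k)$-source.*
2. *Fix $0<t<\frac12$ and $2t(1-t)<t'<\frac12$. One extractor tolerates $tD$ bit errors and yields $\Omega(k)$ bits from every $X\in\{\pm1\}^D$ satisfying $\sup_g\Pr(d_H(g(E),X)\le t'D)\le e^{-k}$.*

The radius $2t(1-t)$ is where a classical obstruction begins. An adversary who sees a uniform $X$ with erasure probability $4t(1-t)$ can guess it to that relative distance and no closer. Its channel is less noisy than a binary symmetric channel with error $t$ (El Gamal and Kim, 2011), so the one-way key capacity is zero (Ahlswede and Csiszár, 1993).

Appendix D proves both theorems.

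## 7 Conclusion

Client-level attribution does not require releasing estimates of client updates. If the watermark predicts an update better than the adversary can, a tag that looks uniformly random suffices. If the adversary predicts it better, it can run the audit itself. Above this threshold, each nat of unpredictability buys exactly $(\rho^2-b^2)/(1-b^2)$ nats of significance.

## A Proofs for the Attribution Protocol

The choices in (1) give

$$\Gamma\ge11\tau,\qquad \theta\tau^2\omega\ge2,\qquad (1-3\tau)k\le(1-b^2)n\omega\le(1-2\tau)k.\tag{3}$$

For a law $\pi$ on $\mathbb S$, let $\bar\pi$ be its mean, and let $f_\pi=\int f_x\,\pi(dx)$.

### A.1 One Sign

**Lemma 8.** *Let $\pi,\pi'$ be laws on $\mathbb S$, let $s\in(0,1]$, and let $\lambda=\pm\theta$. If $r\sim\mathcal N(0,I_D)$ and $U$ is a sign with $\mathbb E[U\mid r]=f_\pi(r)$, then*

$$\log\mathbb E\big(1+sUf_{\pi'}(r)\big)^\lambda\le\frac{\theta^2}{2}\Big[\lambda\big(2s\langle\bar\pi,\bar\pi'\rangle-s^2|\bar\pi'|^2\big)+\theta\tau\Big].$$

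*Proof.* Clipping changes a number $y$ by $(|y|-\frac12)_+\le y^2/2$. Minkowski's inequality and the Gaussian moments therefore give

$$\|f_\pi\|_2\le\theta,\qquad\|f_\pi\|_3^3\le2\theta^3,\qquad\|f_\pi-\theta\langle r,\bar\pi\rangle\|_2\le\theta^2 .$$

By Cauchy–Schwarz,

$$\big|\mathbb Ef_\pi f_{\pi'}-\theta^2\langle\bar\pi,\bar\pi'\rangle\big|\le2\theta^3.\tag{4}$$

For $|y|\le\frac12$, Taylor's theorem gives

$$(1+y)^\lambda\le1+\lambda y-\tfrac\lambda2y^2+\tfrac{\theta^2}2y^2+8\theta|y|^3.$$

Take $y=sUf_{\pi'}(r)$ and apply (4) to the first two moments. The error terms total at most $(2+1+\frac12+16)\theta^4\le20\theta^4=\theta^3\tau/2$. Finish with $\log(1+z)\le z$. ∎

### A.2 Proof of Theorem 1

Write $q=\langle x,v\rangle$ and $p=e^{-\theta\tau\omega}$. Apply Lemma 8 with point masses and $s=\rho$. By independence,

$$\mathbb E\,\Lambda^v(U)^{\pm\theta}\le\exp\big(\theta\omega[\pm(2\rho q-\rho^2)+\tau]\big).\tag{5}$$

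**Watermarked client.** If $q\ge\rho$, Markov's inequality and (5) give $\Pr(\Lambda^v(U)<e^B)\le p$. So each block fails with probability at most $p$. By (3), more than $\tau n$ blocks fail with probability at most

$$2^np^{\tau n}\le e^{-\theta\tau^2n\omega/2}\le e^{-ck}.$$

**Benign client.** Since $\sum_u\Lambda^v(u)=2^m$, at most $2^me^{-B}$ strings reach the threshold. Each $u\ne U$ has the same hash as $U$ with probability $2^{-\ell}$. Hence

$$\Pr(\text{block passes})\le\Pr(\Lambda^v(U)\ge e^B)+e^{\beta-B},\qquad e^{\beta-B}\le e^{-(\Gamma-6\tau)\omega}\le p.\tag{6}$$

Suppose $q\le b$. By (5), the first term is at most $\exp(\theta\omega[3\tau-2\rho(\rho-b)])$. This is at most $p$, because $2\rho(\rho-b)\ge\Gamma$. The audit accepts with probability at most $2^n(2p)^{(1-\tau)n}\le e^{-ck}$.

**Level.** Suppose $q\le b^2/2$. By (4),

$$\mathbb E\Lambda^v(U)=(1+\rho\,\mathbb Ef_xf_v)^m\le e^{(b^2+4\theta)\omega}\le e^\beta .$$

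By Markov's inequality and (6), a block passes with probability at most $2e^{\beta-B}$. Using (3), the audit accepts with probability at most

$$4^ne^{-(1-\tau)(\Gamma-6\tau)n\omega}\le e^{-(\Gamma-8\tau)n\omega}\le e^{-(\Gamma-11\tau)k/(1-b^2)}=e^{-(1-\eta)\kappa k}.$$

For uniform $v$, the standard cap bound $\Pr(\langle x,v\rangle>t)\le e^{-Dt^2/2}$ with $t=b^2/2$ gives the level.

Finally, $nm=2n\omega/\theta^2=O(k)$, and each block can be audited by enumerating its $2^m$ strings. This gives the stated costs. ∎

## B Proofs for the Privacy Analysis

The argument has three stages. We show that one block looks uniform when the signature is unpredictable. We then show that published blocks leave it unpredictable. A hybrid argument combines the two.

### B.1 Stage 1: One Block

Let $P_\pi$ be the law of a block when $X\sim\pi$, and let $L_\pi=dP_\pi/dQ_0$. Write $P_x$ and $L_x$ for a point mass.

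**Lemma 9.**

1. *If $\mathrm{cap}(\pi)\le\tau3^{-m-1}$, then $\mathrm{TV}(P_\pi,Q_0)\le\theta^{-1/2}e^{-\theta\tau\omega/2}$.*
2. *For every $x$, $\mathbb E_{P_x}L_x^\theta\le e^{\theta(1-b^2)\omega}$.*

*Proof.* Put $\Lambda_\pi(u)=\int\prod_j(1+u_jf_x(r_j))\,\pi(dx)$, so that $\Pr(U=u\mid r)=2^{-m}\Lambda_\pi(u)$. Then

$$L_\pi=e^{-\beta}\sum_{u:h(u)=S}\Lambda_\pi(u).$$

Given $(r,U)$, the average of this over $h$ is at most $1+e^{-\beta}\Lambda_\pi(U)$. As in Hayashi (2011), concavity and subadditivity of $y\mapsto y^\theta$ give

$$\mathbb E_{P_\pi}L_\pi^\theta\le1+e^{-\theta\beta}\,\mathbb E\Lambda_\pi(U)^\theta.\tag{7}$$

For part 1, let $\pi_j$ be the posterior of $X$ given $(r_i,U_i)_{i\le j}$. Bayes' rule gives

$$\Lambda_\pi(U)=\prod_{j=1}^m\big(1+U_jf_{\pi_{j-1}}(r_j)\big).$$

Every likelihood factor lies in $[\frac12,\frac32]$. So $d\pi_j/d\pi\le3^m$, and $\mathrm{cap}(\pi_j)\le\tau/3$. Testing in the direction of $\bar\pi_j$ gives $|\bar\pi_j|\le b+\tau/3$. Thus $|\bar\pi_j|^2\le b^2+\tau$ for every history.

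Given the past, $r_j$ is standard Gaussian and $U_j$ has conditional mean $f_{\pi_{j-1}}(r_j)$. Apply Lemma 8 successively, with both laws equal to $\pi_{j-1}$ and $s=1$. This gives

$$\mathbb E\Lambda_\pi(U)^\theta\le e^{\theta(b^2+2\tau)\omega}.$$

By (2) and (7), $\mathbb E_{P_\pi}L_\pi^\theta\le1+e^{-\theta\tau\omega}$. Jensen's inequality gives $\mathrm{KL}(P_\pi\|Q_0)\le\theta^{-1}e^{-\theta\tau\omega}$. Pinsker's inequality proves part 1.

For a point mass, Lemma 8 gives $\mathbb E\Lambda_x(U)^\theta\le e^{\theta(1+\tau)\omega}$. So (7) is at most $2e^{\theta(1-b^2-2\tau)\omega}$, and (3) proves part 2. ∎

### B.2 Stage 2: Unpredictability after Publication

**Lemma 10.** *Let $Z_{\le j}$ be the first $j\le n$ blocks of the tag of a $(b,k)$-source. Then $\mathbb E\,\mathrm{cap}(P_{X|E,Z_{\le j}})\le2e^{-\theta\tau k}$.*

*Proof.* The law of $(X,E,Z_{\le j})$ has density $L=\prod_{i\le j}L_X(Z_i)$ with respect to $P_{X,E}\otimes Q_0^{\otimes j}$. Lemma 9(2) and (3) give $\mathbb EL^\theta\le e^{\theta(1-2\tau)k}$. Hence

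$$\Pr(L>e^{(1-\tau)k})\le e^{-\theta\tau k}.$$

Fix a predictor $g$. Under the product law, the event $\langle g(E,Z_{\le j}),X\rangle>b$ has probability at most $e^{-k}$. Its true probability is therefore at most $e^{-\theta\tau k}+e^{(1-\tau)k}e^{-k}\le2e^{-\theta\tau k}$. ∎

### B.3 Stage 3: Proofs of Theorem 2 and Corollary 3

Given $(E,Z_{\le j})$, the next block has law $P_\pi$, where $\pi$ is the current posterior of $X$. By Lemma 10, Markov's inequality and (1), the hypothesis of Lemma 9(1) fails with probability at most

$$\frac6\tau\,3^me^{-\theta\tau k}\le\frac6\tau\,e^{-m}.$$

Thus

$$\mathrm{TV}\big(P_{E,Z_{\le j+1}},\,P_{E,Z_{\le j}}\otimes Q_0\big)\le\theta^{-1/2}e^{-\theta\tau\omega/2}+\frac6\tau e^{-m}.$$

Summing over the $n\le k$ blocks proves Theorem 2. ∎

For Corollary 3, append $A$ and the earlier clients' tags to $E$. The public randomness of those tags is independent of $(X_i,E)$. The remaining appended information takes at most $e^a2^{Kn\ell}$ values. A union bound over these values shows that $X_i$ is a $(b,k)$-source given the enlarged side information. Apply Theorem 2 to each client in turn and sum. ∎

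## C Proof of the Converse

### C.1 Below the Threshold

Let $V$ be uniform on $\mathbb S$, and let $V'$ be a uniform unit vector orthogonal to $V$. Put $X=\rho V+\sqrt{1-\rho^2}\,V'$ and $E=V$.

The event $\langle g(V),X\rangle>b$ forces $\langle g(V),V'\rangle>b-\rho$. By the cap bound, its probability is at most $e^{-(D-1)(b-\rho)^2/2}\le e^{-k}$. Privacy therefore gives $\mathrm{TV}(P_{V,Z},P_V\otimes P_Z)\le2\varepsilon$. The audit accepts with probability at least $1-\delta$ under the first law and at most $\alpha$ under the second. This proves Theorem 4(1). ∎

### C.2 Two Gaussian Lemmas

Let $\gamma=\mathcal N(0,I_D)$, let $G\sim\gamma$, and define $\mathsf T_sg(y)=\mathbb E\,g(sy+\sqrt{1-s^2}\,G)$. In both lemmas, $g$ is a probability density with respect to $\gamma$, and $g\le e^H$ with $H\ge1$. If $Y\sim g\gamma$ is independent of $G$, then $sY+\sqrt{1-s^2}\,G$ has density $\mathsf T_sg$.

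**Lemma 11.** *The function $F(u)=\int\mathsf T_{\sqrt u}\,g\,\log\mathsf T_{\sqrt u}\,g\,d\gamma$ is nondecreasing and convex on $(0,1)$, with values in $[0,H]$.*

*Proof.* Let $I(g)=\int|\nabla g|^2/g\,d\gamma$. We use two standard facts about the Ornstein–Uhlenbeck semigroup (Bakry, Gentil and Ledoux, 2014, Chapter 5):

$$F'(u)=\frac{I(\mathsf T_{\sqrt u}\,g)}{2u},\qquad I(\mathsf T_s\tilde g)\le s^2I(\tilde g)\ \text{ for every density }\tilde g.$$

Since $\mathsf T_s\mathsf T_t=\mathsf T_{st}$, the derivative $F'$ is nonnegative and nondecreasing. Finally, $F$ is a relative entropy and $\mathsf T_sg\le e^H$, so $0\le F\le H$. ∎

The next lemma rests on a standard gradient estimate, a form of the reverse log-Sobolev inequality from the same chapter.

**Lemma 12.** *Fix $y\in\mathbb R^D$, $s,\xi\in(0,1)$ and $t\ge0$. Put $\phi=\log(\mathsf T_sg)(sy+\sqrt{1-s^2}\,G)$ and $C_\xi=4/\xi$.*

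1. *If $\Pr(\phi\le t)\ge\xi$, then $\mathbb E\phi\le t+C_\xi\sqrt H$.*
2. *If $\Pr(\phi\ge t)\ge\xi$, then $t\le H$ and $\mathbb E\phi\ge t-C_\xi\sqrt H$.*

*Proof.* Differentiating the Gaussian kernel shows that $\nabla\log\mathsf T_sg(z)$ is $s/\sqrt{1-s^2}$ times the mean of the law with $\gamma$-density

$$\frac{g(sz+\sqrt{1-s^2}\;\cdot\,)}{\mathsf T_sg(z)}.$$

That law has relative entropy at most $H-\log\mathsf T_sg(z)$. The squared norm of its mean is at most twice this quantity.

As a function of $G$, therefore, $|\nabla\phi|^2\le2(H-\phi)$. So $\psi=\sqrt{H-\phi}$ is $2^{-1/2}$-Lipschitz, and the Gaussian Poincaré inequality gives $\operatorname{Var}\psi\le\frac12$. By Chebyshev's inequality, every event of probability at least $\xi$ contains a point where $|\psi-\mathbb E\psi|\le\xi^{-1/2}$.

In case 1 we may assume $t\le H$, and we get $\mathbb E\psi\ge\sqrt{H-t}-\xi^{-1/2}$. In case 2, $t\le H$ because $\phi\le H$, and we get $\mathbb E\psi\le\sqrt{H-t}+\xi^{-1/2}$. Substitute these into $\mathbb E\phi=H-(\mathbb E\psi)^2-\operatorname{Var}\psi$. ∎

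### C.3 Proof of Theorem 4(2)

We may assume $\alpha>0$, since a scheme of level $0$ has every positive level. Extend the scheme to nonzero vectors by normalization. Put

$$\xi=\frac{1-\delta-\varepsilon}{8},\quad\sigma=k^{-1/2},\quad b'=b-\sigma,\quad\rho'=\rho+\sigma,\quad M=\lceil ke^k\rceil,$$

and take $k$ large.

**Step 1: A hard source.** Let $W,G,G_1,\dots,G_M$ be independent with law $\gamma$, and let $J$ be an independent uniform index. Define

$$Y_j=b'W+\sqrt{1-b'^2}\,G_j,\qquad Y=Y_J,\qquad V=\rho'Y+\sqrt{1-\rho'^2}\,G.$$

Set $E=(W,G_1,\dots,G_M)$ and $Z=\mathrm{Tag}(Y)$.

By Bernstein's inequality, the cosine of two correlated standard Gaussian vectors differs from their correlation by more than $t\in(0,1)$ with probability at most $Ce^{-cDt^2}$. We have $D\sigma^2\ge Ck$ and $b'^2\le b^2-\frac32b\sigma$. So each of the following fails with probability at most $e^{-k}$:

- the cosine of $Y$ and $V$ is at least $\rho$;
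- all pairs of distinct $Y_j$ have cosine at most $b^2-b\sigma$.

The second event depends only on $E$. On it, suppose $q$ of the normalized $Y_j$ lie in one cap of height $b$. Expanding the squared norm of their sum gives $q^2b^2\le q+q^2(b^2-b\sigma)$. Hence $q\le1/(b\sigma)\le k$. Conditioned on that event, $(Y/|Y|,E)$ is therefore a $(b,k)$-source. It follows that, for some $Q$,

$$\mathrm{TV}(P_{E,Z},P_E\otimes Q)\le\varepsilon+e^{-k}.\tag{8}$$

**Step 2: Selecting one tag.** Let $L(y,z)$ be the density of the absolutely continuous part of $P_{Y,Z}$ with respect to $\gamma\otimes Q$. Set $L=\infty$ on a null set carrying the singular part. Define

$$L_z(y)=L(y,z)\,\mathbf 1\{L(y,z)\le M/\xi\},$$

$$\mathcal B_z=\{\mathsf T_{b'}L_z\le1/\xi\},\qquad\mathcal A_z=\{v:\mathrm{Audit}(z,v)=1\}.$$

Under $P_E\otimes Q$, Markov's inequality bounds each of $\Pr(\max_jL(Y_j,Z)>M/\xi)$ and $\Pr(W\notin\mathcal B_Z)$ by $\xi$. The union of these events depends only on $(E,Z)$, so (8) applies to it. Under the true law, the level condition gives $\Pr(\gamma(\mathcal A_Z)>\alpha/\xi)\le\xi$. Also $\Pr(V\notin\mathcal A_Z)\le\delta+e^{-k}$.

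With probability at least $8\xi-3\xi-2e^{-k}\ge4\xi$, none of these four events occurs. Since $W,V,Z$ are independent given $Y$,

$$\int\mathbf 1\{\gamma(\mathcal A_z)\le\alpha/\xi\}\int L_z\,(\mathsf T_{b'}\mathbf 1_{\mathcal B_z})(\mathsf T_{\rho'}\mathbf 1_{\mathcal A_z})\,d\gamma\,Q(dz)\ge4\xi .$$

Let $\Omega_z$ be the set where both factors in parentheses are at least $2\xi$. The complements of these sets contribute at most $2\xi$. So some $z$ satisfies

$$\gamma(\mathcal A_z)\le\alpha/\xi,\qquad\int_{\Omega_z}L_z\,d\gamma\ge\xi.$$

Fix this $z$, and normalize $L_z\mathbf 1_{\Omega_z}$ to a density $g$. Then $g\le e^H$, where $H=\log(M/\xi^2)=k+O(\log k)$. Let $F$ be as in Lemma 11.

**Step 3: Privacy bounds $F(b'^2)$.** On $\mathcal B_z$ we have $\mathsf T_{b'}g\le\xi^{-2}$. For every $y\in\Omega_z$, Lemma 12(1) therefore applies with $s=b'$ and $t=\log\xi^{-2}$. Averaging over $y\sim g\gamma$ gives

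$$F(b'^2)=O(\sqrt k).\tag{9}$$

**Step 4: Detection bounds $F(\rho'^2)$.** Put $t=\log(\xi^2/(\alpha H))$. If $t<0$, the theorem already holds. Otherwise, draw $y\sim g\gamma$ and set

$$V'=\rho'y+\sqrt{1-\rho'^2}\,G,\qquad\phi=\log\mathsf T_{\rho'}g(V').$$

Since $V'$ has density $\mathsf T_{\rho'}g$,

$$\Pr(V'\in\mathcal A_z,\ \phi<t)\le e^t\gamma(\mathcal A_z)\le\xi/H.$$

Outside a set of $y$ of probability $1/H$, the conditional probability of this event is at most $\xi$. For the remaining $y\in\Omega_z$, we get $\Pr(\phi\ge t\mid y)\ge\xi$. Lemma 12(2) gives $t\le H$ and $\mathbb E[\phi_+\mid y]\ge t-C_\xi\sqrt H$. Also $\mathbb E\phi_-\le1$, because $u\log u\ge-1$. Hence

$$F(\rho'^2)\ge t-C_\xi\sqrt H-2=\log(1/\alpha)-O(\sqrt k).\tag{10}$$

**Step 5: Convexity.** If $\rho'\le b'$, monotonicity gives $F(\rho'^2)\le F(b'^2)$. Otherwise, apply convexity between $b'^2$ and a point tending to $1$, and use $0\le F\le H$. In both cases,

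$$F(\rho'^2)\le F(b'^2)+\frac{(\rho'^2-b'^2)_+}{1-b'^2}\,H.$$

By (9), the right side is $\kappa k+O(\sqrt k)$. Combining this with (10) completes the proof. ∎

## D Proofs for the Applications

### D.1 Proof of Theorem 6

Fix $\eta=\frac12$. Let $E$ consist of the key, $\mathcal W$ and the averages $\bar\zeta^1,\dots,\bar\zeta^T$. It determines all global models, as well as $v$, every $a_j$ and every $\Sigma^t$.

Write $e_j^t=\zeta_j^t-\bar\zeta^t$ and $N_j=T^{-1/2}((\Sigma^t)^{1/2}e_j^t)_{t\le T}$. Then $X_j$ is the normalization of $a_j+N_j$.

**Norms and scores.** Given the past, the coordinates of $e_j^t$ are independent and centered. They have variance $1-1/K$ and fourth moment at most $16M_4$. Each of

$$\langle N_j,v\rangle,\qquad\langle N_j,a_j\rangle,\qquad|N_j|^2-(1-1/K)$$

is a sum of martingale differences over rounds. Each has variance $O(1/D_*)$, because $\|\Sigma^t\|_{\rm op}$ and $\operatorname{tr}((\Sigma^t)^2)$ are at most $1/d_*$.

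**Conditioning on the aggregates.** The noise law in each round depends on the past only through $\mathcal H_t$, and averaging acts coordinate by coordinate. Given $E$, the vectors $(\zeta^t_{1,l},\dots,\zeta^t_{K,l})$ are therefore independent over $(t,l)$, and each is exchangeable. So for fixed $j$, the $e^t_{j,l}$ are conditionally independent and centered.

Put $\lambda=D_*^{1/4}$. Split each coordinate as $e=e'+e''$, where

$$e'=e\mathbf 1\{|e|\le\lambda\}-\mathbb E\big[e\mathbf 1\{|e|\le\lambda\}\mid E\big],$$

and split $N_j=N_j'+N_j''$ accordingly. Conditional independence and the fourth-moment bound give $\mathbb E|N_j''|^2\le16M_4/\lambda^2$. For any unit predictor $g(E)$ and any $\chi>0$, Hoeffding's inequality gives

$$\Pr(\langle g(E),N_j'\rangle>\chi)\le e^{-\chi^2D_*/(2\lambda^2)}=e^{-\chi^2\sqrt{D_*}/2}.\tag{11}$$

**Conclusion.** Since $R_j^2\ge\frac12$, we can fix a constant $\chi\in(0,\frac12)$ so small that

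$$\frac{\rho_0R_j-\chi}{R_j+\chi}\ge\rho,\qquad\frac{b_0R_j+2\chi}{R_j-\chi}\le b.$$

Let $\mathcal G$ be the event that $\big||a_j+N_j|-R_j\big|$, $|\langle N_j,v\rangle|$ and $|N_j''|$ are at most $\chi$ for all $j$. Chebyshev's and Markov's inequalities give $\Pr(\mathcal G^c)=O(D_*^{-1/2})$.

On $\mathcal G$, every watermarked client has $\langle X_j,v\rangle\ge\rho$. For a benign client, $\langle g(E),X_j\rangle>b$ on $\mathcal G$ forces the event in (11). Conditioned on $\mathcal G$, each benign $(X_j,E)$ is thus a $(b,k_0)$-source with $k_0=\chi^2\sqrt{D_*}/2-1$.

Take $k$ to be a small enough multiple of $k_0$ that Corollary 3 applies with $a=k$. Take $m$ to be a large enough multiple of $\log k$ that $\varepsilon\le1/k$. Theorem 1 and Corollary 3 give both claims under the conditioned law. Removing the conditioning costs $\Pr(\mathcal G^c)$.

In the Gaussian case, $N_j$ given $E$ is centered Gaussian, with covariance at most $I/D_*$ and trace $1-1/K$. Take $N_j''=0$. Gaussian concentration makes both the probability in (11) and $\Pr(\mathcal G^c)$ at most $e^{-\Omega(D_*)}$. The same argument then applies with $k,m=\Theta(D_*)$. ∎

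### D.2 Proof of Theorem 7

**Entropy of the signs.** Generate the $nm$ signs $U$ of a tag with the largest $m$ allowed by (1), so that $\varepsilon=e^{-\Omega(k)}$. The tag's hash values are used only in the analysis and are not published.

Given $E$ and the public randomness, let $\mathcal T$ be the set of sign strings with conditional probability above $e^{\tau k}2^{-n\ell}$. The hashes of $\mathcal T$ form at most an $e^{-\tau k}$ fraction of all $n\ell$-bit strings. Theorem 2 gives $\Pr(U\in\mathcal T)\le\varepsilon+e^{-\tau k}$. Up to this error, $U$ has conditional min-entropy at least

$$nm\log2-(b^2+4\tau)n\omega-\tau k.\tag{12}$$

**Helper string.** Cut $U$ into $n'$ short blocks of length $m'=\lceil\log_2(nm)\rceil$, and publish the fewer than $m'$ leftover signs. Put $\omega'=m'\theta^2/2$. For each short block, publish a fresh random linear hash of length $\ell'$, where

$$(\rho^2-4\tau)\omega'\le(m'-\ell')\log2\le(\rho^2-3\tau)\omega'.$$

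Also publish the syndrome of the blocks under a Reed–Solomon code over $\mathbb F_{2^{m'}}$ with $2\lceil\tau\theta^2n'\rceil$ check symbols. Apart from public randomness, the helper's length in nats is at most

$$nm\log2-(\rho^2-7\tau)n\omega+o(k).\tag{13}$$

**Recovery.** Given $v$ with $\langle x,v\rangle\ge\rho$, search each short block for a string with the right hash and $\Lambda^v\ge e^{(\rho^2-2\tau)\omega'}$. By (5) and the collision count before (6), these searches fail or err independently, each with probability at most $2e^{-\theta\tau\omega'}$. More than $\tau\theta^2n'$ of them do so with probability at most

$$2^{n'}\big(2e^{-\theta\tau\omega'}\big)^{\tau\theta^2n'}=e^{-\Omega(k)}.$$

Otherwise, Reed–Solomon decoding recovers $U$. All steps take polynomial time.

**Extraction.** Publishing a string reduces average min-entropy by at most its length. Universal hashing then extracts all but $\lambda$ nats of what remains, with error at most $e^{-\lambda/2}$ (Dodis et al., 2008). Subtracting (13) from (12) leaves

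$$(\Gamma-11\tau)n\omega-\tau k-o(k)\ge(1-\tfrac32\eta)\kappa k.$$

So we can extract $(1-2\eta)\kappa k$ nats with error $e^{-\Omega(k)}$. Replacing $\eta$ by $\eta/2$ proves part 1.

**Hamming distance.** Put $\rho=1-2t$. Since $t'>2t(1-t)$, we can choose $b>0$ with $1-2t'<b^2<\rho^2$.

Fix a value of $E$. Suppose $X/\sqrt D$ lies in some cap of height $b$ with conditional probability $p>0$. Let $y\in[-1,1]^D$ be the mean of $X$ on that cap. Then

$$\langle\operatorname{sign}y,y\rangle=\|y\|_1\ge\|y\|_2^2\ge b^2D.$$

So at least a fraction $b^2-1+2t'$ of the cap's mass lies within Hamming distance $t'D$ of $\operatorname{sign}y$. Thus $p$ is at most a constant times the largest conditional mass of a Hamming ball of radius $t'D$. Averaging over $E$ shows that $(X/\sqrt D,E)$ is a $(b,k-O(1))$-source. Part 1 now applies. ∎

## E Limitations

**Nature of the guarantee.** Privacy is distributional and is not differential privacy. It covers information specified independently of the tagging randomness. A tag still has positive mutual information with the full signature, and anyone who can closely guess that signature can check the guess. Theorem 4(1) shows that this is unavoidable for key-oblivious tags.

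**Model.** The results concern cosine detectors and clients that compute their tags honestly. Whether a particular language-model watermark satisfies $\rho>b$ is an empirical question that we do not test.

**Cost.** The constants in (1) are large and have not been optimized. At the optimal exponent, we obtain negligible privacy error only with a superpolynomial audit. Achieving it in polynomial time remains open.
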